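# Nearly Horizon-Free Natural Policy Gradient: An Exponential Gain from Parameter Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many policy evaluations are needed to solve a discounted Markov decision process with $d$ linear features. Known guarantees for natural policy gradient grow at least linearly with the effective horizon $1/(1-\gamma)$. We show that $O(d^3\log^3R)$ evaluations suffice, where $R$ is polynomial in the dimension, the horizon, the inverse accuracy, the norm of the critic and the logarithm of the number of actions. The algorithm keeps the natural policy gradient update, but evaluates log-linear policies whose parameter is perturbed by noise with an adaptive covariance. It competes with any comparator policy and needs the critic to be accurate only on the states that the comparator visits. No distribution mismatch or concentrability coefficient appears in the rate or in the error floor. We then prove that, under the same assumption, an actor that evaluates only unperturbed log-linear policies can need $2^{\Omega(d)}$ evaluations on problems where $\log R$ is polynomial in $d$.

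## 1 Introduction

Many reinforcement learning algorithms alternate between two steps. A critic estimates the action-value function of a policy, and an actor uses the estimate to choose the next policy. Each evaluation typically requires deploying a policy and collecting data, so the number of evaluations is a basic measure of the efficiency of an actor. Policy iteration and natural policy gradient (NPG) (Kakade, 2001) are the standard examples.

In the tabular case, NPG and policy mirror descent converge linearly when their step sizes grow (Xiao, 2022). Johnson et al. (2023) obtain the rate $\gamma$ and show that these methods cannot improve it uniformly over state spaces. The resulting bound is proportional to the horizon $1/(1-\gamma)$, which is exponential in the number of bits of $\gamma$. Policy iteration can indeed take exponential time when $\gamma$ is close to one (Hollanders et al., 2012). Linear programming has a logarithmic dependence on the horizon (Ye, 2005), but it uses the transition model and is polynomial in the number of states.

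Linear function approximation is meant to replace the number of states by the dimension $d$ of a feature map. For log-linear policies, Agarwal et al. (2021) prove a sublinear rate under assumptions that involve a single comparator policy. Alfano and Rebeschini (2022) and Yuan et al. (2023) obtain the linear rate $1-1/\nu_\mu$, where $\nu_\mu\ge1/(1-\gamma)$ is a distribution mismatch coefficient. They also need control of the distributions visited by the iterates, and their error floors are larger by a factor of order at least $\nu_\mu$. Alfano et al. (2023) extend this approach to general parametrizations. Nanda and Chen (2026) remove the mismatch coefficient by a contraction argument, with an iteration complexity of order $(1-\gamma)^{-1}\log\frac1{(1-\gamma)\varepsilon}$.

All these bounds are at least linear in the horizon. They leave open whether linear features allow a complexity like that of linear programming, polynomial in $d$, $\log\frac1{1-\gamma}$ and $\log\frac1\varepsilon$.

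We show that they do. Theorem 4.3 gives an actor that uses $d^3$ evaluations up to logarithmic factors, on an arbitrary state space. It sees only the weight vectors returned by the critic, and its error floor is that of the sublinear guarantee of Agarwal et al. (2021). To our knowledge, no such bound was known for an actor of this kind, even in linear MDPs with an exact critic.

Our actor evaluates mixtures of log-linear policies, obtained by adding noise to the parameter. Parameter noise has been used for exploration (Plappert et al., 2018), whereas here it serves the optimization. Theorem 4.6 shows that leaving the log-linear class is necessary: under the same assumption, every actor that evaluates only log-linear policies has exponential worst-case complexity. This includes NPG with any rule for step sizes, momentum or restarts.

The analysis starts from the known reduction of policy optimization to regret at each state (Even-Dar et al., 2009; Agarwal et al., 2021). We smooth the Kullback–Leibler potential with a Gaussian, as in online learning and bandit optimization (Abernethy et al., 2014; Lattimore and György, 2023). Step sizes are then extracted from a run of a cutting-plane method. This device is due to Papadimitriou and Roughgarden (2008) and Nemirovski et al. (2010), and our search over affine maps is close to those of Daskalakis et al. (2025) and Zhang et al. (2025); see also Anagnostides et al. (2025).

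Applied directly to policies, those methods would work in dimension $|\mathcal S||\mathcal A|$. Two new ingredients avoid this. The first is a family of policies whose mean features are, at every state simultaneously, almost exactly affine in a $d$-dimensional vector. The second is that the resulting certificate pays for an enlargement of the noise covariance. The determinant of the covariance then forces the total step size to grow geometrically, with no use of the contraction of the Bellman operator.

Section 2 fixes the setting and Section 3 introduces the perturbed policies. Section 4 states the algorithm and the two theorems, which are proved in Section 5. Section 6 concludes.

## 2 Setting

Let $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ be a Markov decision process (MDP). The state space $\mathcal S$ may be infinite, the action space $\mathcal A$ is finite, rewards lie in $[0,1]$, and $\mu$ is the initial distribution. For a stationary policy $\pi$, let $V^\pi_s$ and $Q^\pi(s,a)$ be the expected discounted returns from $s$ and from $(s,a)$. Set $V^\pi(\mu)=\mathbb E_{s\sim\mu}V_s^\pi$, and let
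$$d^\pi_\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t\in\cdot\mid\pi,\ s_0\sim\mu).$$

We fix a comparator policy $\pi^\star$, which need not be optimal or log-linear, and mark its values and visitation distribution by $\star$. Its mismatch coefficient is $\nu_\mu=(1-\gamma)^{-1}\|d^\star_\mu/\mu\|_\infty$, which may be infinite. The performance difference lemma (Kakade and Langford, 2002) states that
$$V^\star(\mu)-V^\pi(\mu)=\frac1{1-\gamma}\,\mathbb E_{s\sim d^\star_\mu}\sum_aQ^\pi(s,a)\big(\pi^\star(a|s)-\pi(a|s)\big).\tag{1}$$

### 2.1 Notation

The feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi(s,a)\|\le1$, where $\|\cdot\|$ is the Euclidean norm. We write $\phi(s,\pi)=\sum_a\pi(a|s)\phi(s,a)$ and $\|y\|_M^2=y^\top My$. For symmetric matrices, $\langle H,S\rangle=\operatorname{tr}(HS)$. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$.

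## 3 Natural policy gradient and parameter noise

*Policy class* — The log-linear policy with parameter $\theta\in\mathbb R^d$ is $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$. Given also a covariance $\Sigma\succ0$ and a tilt $y\in\mathbb R^d$, the stationary policy $\pi_{\theta,\Sigma,y}$ acts as follows at every time step. It draws a fresh $\xi\sim N(0,\Sigma)$. With probability $\frac12(1+\operatorname{clip}(y^\top\Sigma^{-1}\xi))$ it plays according to $\pi_{\theta+\xi}$, and otherwise according to $\pi_{\theta-\xi}$. This sign flip is the classical construction of skewed distributions (Azzalini, 1985). By symmetry of $\xi$,
$$\pi_{\theta,\Sigma,y}(a|s)=\mathbb E\Big[\big(1+\operatorname{clip}(y^\top\Sigma^{-1}\xi)\big)\,\pi_{\theta+\xi}(a|s)\Big].\tag{2}$$

*Smoothed potential* — NPG adds to $\theta$ a positive multiple of a vector $w$ with $w^\top\phi\approx Q^\pi$. To follow its progress, fix a pair $(s,a)$ and let $\Phi(\theta)=-\log\pi_\theta(a|s)\ge0$. Then
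$$\nabla\Phi(\theta)=\phi(s,\pi_\theta)-\phi(s,a),\qquad\nabla^2\Phi(\theta)=\operatorname{Cov}_{a'\sim\pi_\theta(\cdot|s)}\phi(s,a').$$
Let $F(\theta,\Sigma)$, $g(\theta,\Sigma)$ and $H(\theta,\Sigma)$ be the expectations of $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ under $N(\theta,\Sigma)$. The pair $(g,H)$ depends on $(s,a)$, but it always lies in the convex body
$$K=\{(g,H):\ \|g\|\le2,\ H=H^\top\succeq0,\ \operatorname{tr}H\le1\},$$
which has dimension $d(d+3)/2\le2d^2$. The algorithm looks for a step that is valid for every point of $K$, and therefore for every state at once.

## 4 Main results

### 4.1 Algorithm and linear function approximation

We use one assumption.

**Assumption 4.1** (Critic). For every policy $\pi$ submitted to it, the critic returns $w\in\mathbb R^d$ such that
$$\|w\|\le W,\qquad\mathbb E_{s\sim d^\star_\mu}\max_a\big|Q^\pi(s,a)-w^\top\phi(s,a)\big|\le\tau.$$

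The errors may be adversarial. For a sample-based critic, our results hold on the event that all its answers satisfy these bounds.

The second bound follows from the usual conditions, applied to the submitted policies. Write $d^\star$ for the product of $d^\star_\mu$ and the uniform distribution on $\mathcal A$. Let $\rho$ be a state-action distribution, let $d^\pi_\rho\ge(1-\gamma)\rho$ be the state-action visitation distribution started from it, and let $w^\pi$ be a least-squares fit of $Q^\pi$ under $d^\pi_\rho$. The conditions are
$$\mathbb E_{d^\star}(Q^\pi-\phi^\top w^\pi)^2\le\varepsilon_{\rm bias},\qquad\mathbb E_{d^\pi_\rho}\big(\phi^\top(w-w^\pi)\big)^2\le\varepsilon_{\rm stat},\qquad\mathbb E_{d^\star}\phi\phi^\top\preceq\kappa\,\mathbb E_\rho\phi\phi^\top.$$
Since $\mathbb E_{s\sim d^\star_\mu}\max_a|f(s,a)|\le(|\mathcal A|\,\mathbb E_{d^\star}f^2)^{1/2}$, they give
$$\tau=\sqrt{\frac{|\mathcal A|\kappa\varepsilon_{\rm stat}}{1-\gamma}}+\sqrt{|\mathcal A|\varepsilon_{\rm bias}}.\tag{3}$$

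The algorithm has an accuracy parameter $R\ge16d$. We set
$$L=\log R,\qquad\alpha^2=\frac1{100L},\qquad N=\lceil36d^2L\rceil.$$

---

**Algorithm 1: NPG with parameter noise**

Start from $\theta_0=0$, $\Sigma_0=I$, $\Lambda_0=0$. For epochs $t=0,1,\dots$, as long as $\Lambda_t<R$:

1. Set $K_1=K$ and $I_t=J_t=\emptyset$. For $i=1,\dots,N$, as long as $K_i$ has positive volume:
   - Let $(g_i,H_i)$ be the centroid of $K_i$, and set $y_i=-H_i^{-1}g_i$.
   - If $\|y_i\|_{\Sigma_t^{-1}}\le\alpha$, submit $\pi^{t,i}=\pi_{\theta_t,\Sigma_t,y_i}$ to the critic and receive $w_{t,i}$. Set $v_i=w_{t,i}/W$ and add $i$ to $I_t$.
   - Otherwise, rescale $y_i$ so that $\|y_i\|_{\Sigma_t^{-1}}=\alpha$. Set $v_i=-y_i$ and add $i$ to $J_t$.
   - Define $\ell_i(g,H)=\langle g+Hy_i,v_i\rangle$ and $K_{i+1}=K_i\cap\{\ell_i\le0\}$.
2. Find a probability vector $\lambda$ that maximizes $\min_K\sum_i\lambda_i\ell_i$, and set
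$$\eta_{t,i}=\frac{\lambda_i}{\max\{\sum_{j\in J_t}\lambda_j,\ 1/(R+1)\}}.$$
3. Update
$$\theta_{t+1}=\theta_t+\sum_{i\in I_t}\eta_{t,i}\frac{w_{t,i}}W,\qquad\Sigma_{t+1}=\Sigma_t+\frac13\sum_{j\in J_t}\eta_{t,j}\,y_jy_j^\top,\qquad\Lambda_{t+1}=\Lambda_t+\sum_{i\in I_t}\eta_{t,i}.$$

Let $T$ be the number of epochs. Return $\theta_T$ and the evaluated policies $\pi^{t,i}$, with weights $p_{t,i}=\eta_{t,i}/\Lambda_T$ for $i\in I_t$.

---

Each centroid lies in the interior of $K$, so $H_i$ is invertible. The weights $p_{t,i}$ sum to one. The parameter update is that of NPG, applied to a batch of critic vectors.

**Remark 4.2** (Computation). Exact centroids give our best bound but are expensive to compute. They can be replaced by the centres of the ellipsoid method, with a separating hyperplane as the cut whenever the centre is outside the interior of $K$. The volume argument of Lemma 5.3 then needs $N=O(d^4L)$. Step 2 is a semidefinite program, and it is enough to solve it to accuracy $R^{-O(1)}$. This version makes $O(d^5L^3)$ calls and uses $\operatorname{poly}(d,L)$ arithmetic operations.

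### 4.2 Polynomial iteration complexity

**Theorem 4.3** (Nearly horizon-free convergence). Let Assumption 4.1 hold, let $R\ge16d$, and set $\epsilon_R=W(3+\log|\mathcal A|)/R$. Algorithm 1 stops after at most $3\cdot10^4\,d^3\log^3R$ calls to the critic, and
$$V^\star(\mu)-\sum_{t,i}p_{t,i}V^{\pi^{t,i}}(\mu)\le\frac{\epsilon_R+2\tau}{1-\gamma}.\tag{4}$$
Suppose in addition that $\pi^\star$ is optimal from every state and that the error of the critic is at most $\tau$ at every state-action pair. Then the last iterate, which is an ordinary log-linear policy, satisfies
$$\sup_s\big(V^\star_s-V_s^{\pi_{\theta_T}}\big)\le\frac{\epsilon_R+2\tau}{(1-\gamma)^2}.\tag{5}$$

In particular, (4) holds for the best evaluated policy. With $\tau$ as in (3), its floor is
$$2\sqrt{\frac{|\mathcal A|\kappa\varepsilon_{\rm stat}}{(1-\gamma)^3}}+\frac{2\sqrt{|\mathcal A|\varepsilon_{\rm bias}}}{1-\gamma}.$$
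This is the floor of Agarwal et al. (2021), and it is the floor of Alfano and Rebeschini (2022) divided by $\nu_\mu$.

With a budget of $m$ calls, the optimization error decays as $\exp(-\Omega(m^{1/3}/d))$. The rate is not geometric, but its exponent depends on the MDP only through $d$. The theorem counts evaluations, and the sample cost of one evaluation still depends on the horizon.

**Remark 4.4** (Linear MDPs). In a linear MDP with the normalization of Jin et al. (2020), the $Q$-function of every policy is linear, with $W=O(\sqrt d/(1-\gamma))$. With an exact critic, (5) gives a log-linear policy that is $\varepsilon$-optimal from every state after
$$O\Big(d^3\log^3\frac{d\,(3+\log|\mathcal A|)}{(1-\gamma)\varepsilon}\Big)$$
evaluations, for any $\varepsilon\in(0,1]$.

**Remark 4.5** (Concave utilities). The proof of (4) allows the reward to change from one call to the next. Let $\mathcal U$ be a concave function of the normalized state-action occupancy measure. Suppose that the critic evaluates each policy under a reward equal to a bounded supergradient of $\mathcal U$ at that policy. Concavity and (1) then give
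$$\mathcal U(\pi^\star)-\sum_{t,i}p_{t,i}\,\mathcal U(\pi^{t,i})\le\epsilon_R+2\tau$$
with the same number of calls, without smoothness or strong concavity. Lin et al. (2026) study this problem with exploration and use polynomially many iterations in $1/\varepsilon$.

### 4.3 An exponential lower bound without parameter noise

A *log-linear actor* is a possibly randomized rule that submits policies $\pi_{\theta^1},\pi_{\theta^2},\dots$, choosing each $\theta^i$ from the previous answers of the critic. Like NPG and Algorithm 1, it has no other access to the instance. Its computation is unrestricted, and its output counts as one more submitted policy.

**Theorem 4.6** (Log-linear actors need exponentially many calls). There is a constant $C$ with the following property. For every $d\ge3$ there are $\varepsilon\ge2^{-Cd^3}$ and a distribution over finite MDPs with features in $\mathbb R^d$, comparators and critics, such that:

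1. $\gamma=1/2$, $\nu_\mu\le4$, $\log|\mathcal A|\le Cd^5$ and $\sup_\theta V^{\pi_\theta}(\mu)\ge V^\star(\mu)$.
2. Assumption 4.1 holds for all log-linear policies and all policies of the form (2), with $W=3$ and $2\tau/(1-\gamma)\le\varepsilon/10$.
3. For every log-linear actor, with probability at least $1/2$,
$$V^{\pi_{\theta^i}}(\mu)\le V^\star(\mu)-\varepsilon\qquad\text{for all }i<2^{d-2}.$$

On these instances, Algorithm 1 with $R=2^{O(d^3)}$ comes within $\varepsilon/5$ of the comparator in $O(d^{12})$ calls. By the first item, the log-linear class contains good policies, so the difficulty lies in finding one.

The critic of these instances is inaccurate at states that the comparator avoids. The theorem therefore also explains why the rate $1-1/\nu_\mu$ requires an assumption on the states visited by the iterates. It makes no claim about critics that are exact everywhere.

## 5 Analysis

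### 5.1 Proof of the upper bound

We fix a pair $(s,a)$, use $F$, $g$ and $H$ from Section 3, and set $\delta=\alpha^2/R^2$. Note that $\alpha^2<1/250$. The first lemma shows that the tilt acts almost linearly on mean features.

**Lemma 5.1.** If $\|y\|_{\Sigma^{-1}}\le\alpha$, then
$$\big\|\phi(s,\pi_{\theta,\Sigma,y})-\phi(s,a)-g(\theta,\Sigma)-H(\theta,\Sigma)y\big\|\le1/R.$$

*Proof.* The variable $X=y^\top\Sigma^{-1}\xi$ is a centred Gaussian with variance at most $\alpha^2$. By (2) and $\mathbb E\operatorname{clip}X=0$,
$$\phi(s,\pi_{\theta,\Sigma,y})-\phi(s,a)=\mathbb E\big[(1+\operatorname{clip}X)\nabla\Phi(\theta+\xi)\big].$$
Gaussian integration by parts gives $\mathbb E[X\nabla\Phi(\theta+\xi)]=H(\theta,\Sigma)y$. Since $\|\nabla\Phi\|\le2$, the error is at most $2\,\mathbb E(|X|-1)_+\le2\alpha e^{-1/(2\alpha^2)}\le R^{-50}$. ∎

The second lemma bounds the cost of moving the mean and enlarging the covariance.

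**Lemma 5.2.** Suppose that $\operatorname{tr}\Sigma\le R^2$, $uu^\top\preceq S$ and $\operatorname{tr}(\Sigma^{-1}S)\le\alpha^2$. Then
$$F(\theta+u,\Sigma+S/3)\le F(\theta,\Sigma)+\langle g(\theta,\Sigma),u\rangle+\langle H(\theta,\Sigma),S\rangle+2\delta.$$

*Proof.* We first show that, for all $x_1,x_2\in[0,1]$,
$$H(\theta+x_1u,\Sigma+x_2S/3)\preceq\bar H:=\tfrac32H(\theta,\Sigma)+3R^{-4}I.\tag{6}$$
An affine change of variables sends $N(\theta,\Sigma)$ to $P_0=N(0,I)$ and the Gaussian on the left of (6) to $P_1=N(m,I+D)$. Here $\|m\|\le\alpha$, $D\succeq0$ and $\operatorname{tr}D\le\alpha^2/3$. At the point $Y=m+(I+D)^{1/2}Z$, with $Z$ standard Gaussian,
$$\log\frac{dP_1}{dP_0}(Y)\le\frac{\|Y\|^2-\|Z\|^2}2=\frac{\|m\|^2}2+m^\top(I+D)^{1/2}Z+\frac{Z^\top DZ}2.$$

The first term is at most $0.002$. The second is Gaussian with variance at most $1.01\alpha^2$, so it exceeds $0.3$ with probability at most $e^{-0.09/(2.02\alpha^2)}\le R^{-4}$. If $D\ne0$, diagonalizing $D$ and using Jensen's inequality gives $\mathbb E\exp(Z^\top DZ/(4\operatorname{tr}D))\le\sqrt2$. Hence the third term exceeds $0.1$ with probability at most $\sqrt2e^{-0.15/\alpha^2}\le2R^{-4}$.

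As $0.402<\log\frac32$, the density ratio is at most $\frac32$ outside an event of $P_1$-probability $3R^{-4}$. Together with $0\preceq\nabla^2\Phi\preceq I$, this proves (6).

Taylor's formula and $uu^\top\preceq S$ now give
$$F(\theta+u,\Sigma)\le F(\theta,\Sigma)+\langle g(\theta,\Sigma),u\rangle+\tfrac12\langle\bar H,S\rangle.$$
The heat equation gives
$$\frac d{dx}F(\theta+u,\Sigma+xS/3)=\tfrac16\langle H(\theta+u,\Sigma+xS/3),S\rangle\le\tfrac16\langle\bar H,S\rangle.$$
The two second-order contributions sum to $\frac23\langle\bar H,S\rangle=\langle H(\theta,\Sigma),S\rangle+2R^{-4}\operatorname{tr}S$. Finally, $\operatorname{tr}S\le\operatorname{tr}\Sigma\cdot\operatorname{tr}(\Sigma^{-1}S)\le\alpha^2R^2$. ∎

For epoch $t$, define
$$u_t=\sum_{j\in J_t}\eta_{t,j}y_j,\qquad S_t=\sum_{j\in J_t}\eta_{t,j}y_jy_j^\top.$$
Since $\sum_{j\in J_t}\eta_{t,j}\le1$, we have $\operatorname{tr}(\Sigma_t^{-1}S_t)\le\alpha^2$, and $u_tu_t^\top\preceq S_t$ by Cauchy–Schwarz. The next lemma shows that the answers of the critic pay for the cost in Lemma 5.2.

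**Lemma 5.3.** If $\operatorname{tr}\Sigma_t\le R^2$, then for all $(g,H)\in K$,
$$\langle g,u_t\rangle+\langle H,S_t\rangle\le\sum_{i\in I_t}\eta_{t,i}\langle g+Hy_i,v_i\rangle+\delta.\tag{7}$$

*Proof.* Every $\ell_i$ is nonnegative at the centroid $(g_i,H_i)$. Its value there is zero if $i\in I_t$. If $i\in J_t$, then $y_i=-xH_i^{-1}g_i$ for some $x\in(0,1)$, and the value is $x(1-x)g_i^\top H_i^{-1}g_i$. Also $\|y_i\|\le\alpha R$, so $|\ell_i|\le R^2$ on $K$.

Let $\delta'=\delta/(R+1)$, and suppose that some $z\in K$ satisfies $\ell_i(z)<-\delta'$ for all $i$. Put $\varsigma=\delta'/(2R^2)$. Since $400\log R\le R^3$ for $R\ge16$, we have $\varsigma\ge R^{-8}$. Every $\ell_i$ is nonpositive on $(1-\varsigma)z+\varsigma K$. All $N$ steps are therefore performed, and
$$\operatorname{vol}(K_{N+1})\ge R^{-16d^2}\operatorname{vol}(K).$$

On the other hand, no $\ell_i$ is identically zero. By the theorem of Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence
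$$\operatorname{vol}(K_{N+1})\le(1-1/e)^{36d^2L}\operatorname{vol}(K)<R^{-16d^2}\operatorname{vol}(K),$$
which is a contradiction.

Thus $\min_K\max_i\ell_i\ge-\delta'$. By the minimax theorem, $\sum_i\lambda_i\ell_i\ge-\delta'$ on $K$. The step sizes equal $\lambda$ times a positive factor of at most $R+1$, so $\sum_i\eta_{t,i}\ell_i\ge-\delta$ on $K$. This is (7). ∎

The fourth lemma bounds the number of epochs.

**Lemma 5.4.** We have $\operatorname{tr}\Sigma_t\le R^2$ for all $t<T$, and $T\le8dL/\alpha^2$.

*Proof.* We prove by induction that every executed epoch $t$ satisfies
$$\sqrt{\operatorname{tr}\Sigma_t}\le\sqrt d+\alpha\Lambda_t/3,\qquad\det\Sigma_t\ge(1+\alpha^2/3)^t.\tag{8}$$
As $\Lambda_t<R$, the first inequality implies $\operatorname{tr}\Sigma_t\le R^2$. Both inequalities hold at $t=0$.

Suppose that they hold at $t$ and that epoch $t+1$ is executed. Then $\sum_{j\in J_t}\lambda_j\ge1/(R+1)$, since otherwise $\sum_{i\in I_t}\eta_{t,i}>R$. It follows that $\sum_{j\in J_t}\eta_{t,j}=1$ and $\operatorname{tr}(\Sigma_t^{-1}S_t)=\alpha^2$. The inequality $\det(I+D)\ge1+\operatorname{tr}D$ for $D\succeq0$ gives the determinant bound at $t+1$.

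Since $\Sigma_t\succeq I$, we also have $\operatorname{tr}S_t\ge\alpha^2\ge2d\delta$. Taking $(g,H)=(0,I/d)$ in (7) gives
$$\tfrac12\operatorname{tr}S_t\le\operatorname{tr}S_t-d\delta\le\sum_{i\in I_t}\eta_{t,i}\|y_i\|\le\alpha\sqrt{\operatorname{tr}\Sigma_t}\,(\Lambda_{t+1}-\Lambda_t).$$
Therefore
$$\sqrt{\operatorname{tr}\Sigma_{t+1}}-\sqrt{\operatorname{tr}\Sigma_t}\le\frac{\operatorname{tr}S_t}{6\sqrt{\operatorname{tr}\Sigma_t}}\le\frac\alpha3(\Lambda_{t+1}-\Lambda_t),$$
which completes the induction.

By (8), every executed epoch satisfies $(1+\alpha^2/3)^t\le R^{2d}$. Since $\log(1+\alpha^2/3)\ge2\alpha^2/7$, this gives $t\le7dL/\alpha^2$. ∎

*Proof of Theorem 4.3.* By Lemma 5.4, the number of calls is at most $TN\le800dL^2\cdot37d^2L<3\cdot10^4d^3L^3$.

Write $F_t=F(\theta_t,\Sigma_t)$. Taking $H=0$ in (7) and maximizing over $g$ shows that $\|\theta_{t+1}-\theta_t-u_t\|\le\delta/2$. The function $F$ is $2$-Lipschitz in its first argument. With $g=g(\theta_t,\Sigma_t)$ and $H=H(\theta_t,\Sigma_t)$, Lemmas 5.2, 5.3 and 5.1 give, in this order,
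$$\begin{aligned}F_{t+1}-F_t&\le\langle g,u_t\rangle+\langle H,S_t\rangle+3\delta\\&\le\sum_{i\in I_t}\eta_{t,i}\langle g+Hy_i,v_i\rangle+4\delta\\&\le\frac1W\sum_{i\in I_t}\eta_{t,i}\big\langle w_{t,i},\phi(s,\pi^{t,i})-\phi(s,a)\big\rangle+\frac{\Lambda_{t+1}-\Lambda_t}R+4\delta.\end{aligned}$$

We sum over $t<T$. We have $F_T\ge0$ and $4\delta T\le32dL/R^2\le1$, and Jensen's inequality gives $F_0\le\log|\mathcal A|+\frac12$. Dividing by $\Lambda_T\ge R$ yields
$$\sum_{t,i}p_{t,i}\big\langle w_{t,i},\phi(s,a)-\phi(s,\pi^{t,i})\big\rangle\le\epsilon_R.\tag{9}$$
The run of the algorithm does not depend on the pair $(s,a)$ that we fixed, so (9) holds for all pairs. Average it over $s\sim d^\star_\mu$ and $a\sim\pi^\star(\cdot|s)$. Replacing $w_{t,i}^\top\phi$ by $Q^{\pi^{t,i}}$ changes the result by at most $2\tau$, and (1) gives (4).

For (5), let $\Delta=(\epsilon_R+2\tau)/(1-\gamma)$ and $\bar w=\sum_{t,i}p_{t,i}w_{t,i}$. Now (4) holds for every initial state, so
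$$0\le V^\star_s-\sum_{t,i}p_{t,i}V_s^{\pi^{t,i}}\le\Delta\qquad\text{for all }s.$$
The Bellman equations then give $-\tau\le Q^\star-\bar w^\top\phi\le\gamma\Delta+\tau$.

We have $\theta_T=(\Lambda_T/W)\bar w$. A softmax over $k$ alternatives with inverse temperature $\lambda$ has expected score within $(\log k)/\lambda$ of the maximum. Hence
$$\bar w^\top\phi(s,\pi_{\theta_T})\ge\max_a\bar w^\top\phi(s,a)-\epsilon_R.$$
Combining these bounds, for every $s$,
$$V^\star_s-\sum_a\pi_{\theta_T}(a|s)Q^\star(s,a)\le\gamma\Delta+2\tau+\epsilon_R=\Delta.$$
Applying (1) with the roles of the two policies exchanged proves (5). ∎

### 5.2 Proof of the lower bound

We first construct a search problem in which each coordinate can be tested only after all later coordinates have been found, and in which moving a coordinate destroys that progress. The nesting is in the spirit of Klee and Minty (1972) and of the hidden-path construction of Etessami et al. (2020). We then embed the problem in an MDP. Auxiliary symbols are local to this subsection.

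*The search problem* — Let $n=d-2$, $\omega=1/(16n4^n)$, $\delta_k=\omega^{2k}$ and $\Gamma=n/\delta_n$. For $k=1,\dots,n$, place independent uniform variables on $[-\frac12,\frac12]$ at the nodes of $\delta_k\mathbb Z^{k-1}\cap[-1,1]^{k-1}$. Let $h_k$ be their multilinear interpolation, so that $h_1$ is a random constant.

For $z\in[-1,1]^n$, define
$$G_k(z)=z_k-h_k(z_{<k}),\qquad\chi_k(z)=\min\{1,(|G_k(z)|/\omega-1)_+\},$$
$$U_k(z)=-\operatorname{sign}(G_k(z))\,\chi_k(z)\prod_{j>k}(1-\chi_j(z)).$$
The function $G_k$ depends only on $z_{\le k}$ and is $(n/\delta_k)$-Lipschitz in $\ell_\infty$. Each $U_k$ is a product of at most $n$ factors that are bounded by one and $(\Gamma/\omega)$-Lipschitz. Hence
$$\|U(z)\|_1=1-\prod_k(1-\chi_k(z)),\qquad\|U(z)-U(z')\|_1\le\frac{n^2\Gamma}\omega\|z-z'\|_\infty.\tag{10}$$

We say that $z$ *reaches level* $k$ if $|G_j(z)|<2\omega$ for all $j>k$, and that $z$ is a *solution* if it reaches level $0$. If $z$ is not a solution, then $\|U(z)\|_1=1$. The vector $U(z)$ is determined by the values $G_k(z)$ at the levels $k\ge1$ that $z$ reaches.

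**Lemma 5.5.** For any algorithm that queries $U$ adaptively, with probability at least $1/2$ none of the first $2^n-1$ queries is a solution.

*Proof.* Condition on the internal randomness of the algorithm. Process each query from level $n$ downwards. At each level $k\ge1$ that it reaches, reveal the node values that have positive weight in $h_k(z_{<k})$. These values determine the answer.

Call a query $z$ *fresh at level* $k$ if it reaches level $k$ and $\|z_{<k}-z'_{<k}\|_\infty\ge2\delta_k$ for every earlier query $z'$ that reached level $k$. The nodes of a fresh query have not been revealed, and one of them has weight at least $2^{-n}$. The conditional probability that $|G_k(z)|<4\omega$ is therefore at most $8\omega2^n$. There are fewer than $n2^n$ pairs of a query and a level. So, with probability at least $1/2$, every query that is fresh at a level $k$ has $|G_k|\ge4\omega$. We work on this event.

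Let $D_k=2^{n+1}\sum_{j=k+1}^n\delta_j$. We claim that if a query $z$ reaches level $k$, then at least $2^{n-k}$ distinct queries lie within $\ell_\infty$-distance $D_k$ of $z$ in the first $k$ coordinates. This is trivial for $k=n$.

Assume the claim for some $k\ge1$, and let $z$ reach level $k-1$. A query that reaches level $k$ without being fresh is within $2\delta_k$, in the first $k-1$ coordinates, of an earlier query that reaches level $k$. Going backwards from $z$, we find a query $z'$ that is fresh at level $k$ and satisfies $\|z'_{<k}-z_{<k}\|_\infty\le2^{n+1}\delta_k$. Since $|G_k(z)|<2\omega$ and $|G_k(z')|\ge4\omega$,
$$\|z'_{\le k}-z_{\le k}\|_\infty\ge\frac{2\omega\delta_k}n>2^{n+3}\omega^2\delta_k\ge2D_k.$$
The two families of $2^{n-k}$ queries attached to $z$ and $z'$ are thus disjoint. Both lie within $D_k+2^{n+1}\delta_k=D_{k-1}$ of $z$ in the first $k-1$ coordinates. This proves the claim, and the case $k=0$ shows that a solution requires $2^n$ queries. ∎

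*The MDP* — Set
$$\iota=\Big(\frac\omega{4\Gamma}\Big)^2,\quad\beta=\frac{\iota\omega}{16},\quad b=\beta^{n+1},\quad\sigma=b^2,\quad B=\sigma^{-4},\quad M=\frac{60}b,\quad c=\frac b{9B}.$$
The numbers $M$ and $1/\sigma$ are integers. Let $\mathcal Z=\sigma\mathbb Z\cap[-1,1]$ and $\gamma=1/2$.

For now we allow signed rewards, state-dependent action sets and unnormalized features $\psi\in\mathbb R^{n+1}$. Coordinates are numbered $0,\dots,n$, the vector $e_0$ is the first basis vector, and $U$ is extended by $U_0=0$. Rewards not listed below are zero.

- The *terminal* state is absorbing and has zero features.
- The *start* states are $s_0,\dots,s_n$, with $\mu(s_0)=\frac12$ and $\mu(s_k)=c\beta^k$ for $k\ge1$. The remaining mass of $\mu$ is on the terminal state. Each start state has an action $a^\star$ with zero feature that leads to the terminal state. The comparator plays $a^\star$.
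- The state $s_0$ has $M$ further actions, each with feature $-e_0/B$.
- For $k\ge1$, the state $s_k$ has a further action for each $\zeta\in\mathcal Z^k$, with feature
$$\psi(s_k,\zeta)=\Big(1-\tfrac12\|\zeta_{<k}\|^2-\tfrac\iota2\zeta_k^2,\ \ \zeta_{<k},\ \ \iota G_k(\zeta),\ \ 0,\dots,0\Big).$$
- Each start pair $(s,a)$ with $a\ne a^\star$ leads to its own *gate* state. The gate has $M$ actions with feature $-e_0/B$, which pay $2\langle\psi(s,a),e_0\rangle$ and terminate. It has one more action, with zero feature, which leads to the reader of $(s,a)$.
- The *reader* of $(s,a)$ has an action for each $\zeta\in\mathcal Z^n$, with feature $(-\frac12\|\zeta\|^2,\zeta)$. This action pays $4\langle\psi(s,a),U(\zeta)\rangle$ and terminates.

The comparator has value zero and visits only start and terminal states. A log-linear policy, or a policy of the form (2), has the same stopping probability $f$ at all gates and the same law of $\zeta$ at all readers. At start and terminal states, therefore,
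$$Q^\pi(s,a)=\langle\psi(s,a),w^\pi\rangle,\qquad w^\pi=fe_0+(1-f)\,\mathbb E\,U(\zeta).\tag{11}$$

Write $\theta=(\vartheta,\theta')$, where $\vartheta$ is coordinate $0$. For $\pi_\theta$ we have $f=M/(M+e^{\vartheta/B})$. If $\vartheta\ge B$, set $x=\theta'/\vartheta$ and $z=\operatorname{clip}(x)$. The critic answers $\pi_\theta$ with
$$\widehat w(\theta)=\begin{cases}fe_0+(1-f)U(z),&\vartheta\ge B,\\fe_0,&\vartheta<B,\end{cases}$$
and answers policies of the form (2) with the exact vector in (11). Finally, let
$$m(\theta)=\sum_{k=0}^n\mu(s_k)\,\psi(s_k,\pi_\theta),$$
so that $V^{\pi_\theta}(\mu)=\langle m(\theta),w^{\pi_\theta}\rangle$.

**Lemma 5.6.** For every $\theta$, the vector $\widehat w(\theta)-w^{\pi_\theta}$ vanishes in coordinate $0$ and has $\ell_1$-norm at most $b/20$. If $\vartheta\ge B$ and $z$ is not a solution, then $\langle m(\theta),U(z)\rangle\le-2cb$.

*Proof.* We use one estimate repeatedly. Let $j\le n$, $\tilde x\in\mathbb R^j$ and $\tilde z=\operatorname{clip}(\tilde x)$. Draw $\zeta\in\mathcal Z^j$ with probability proportional to $\exp(-\lambda[\frac12\|\zeta-\tilde x\|^2+e(\zeta)])$, where $\lambda\ge\iota B$ and $e$ is any function. Then
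$$\mathbb E\|\zeta-\tilde z\|^2\le2n\sigma^2+4\max|e|.\tag{12}$$
Indeed, the expectation of the bracket exceeds its minimum by at most $n\log|\mathcal Z|/\lambda\le n\sigma^3/\iota\le n\sigma^2/2$. Some grid point is at squared distance at most $\|\tilde z-\tilde x\|^2+n\sigma^2$ from $\tilde x$. Every grid point satisfies $\|\zeta-\tilde x\|^2\ge\|\tilde z-\tilde x\|^2+\|\zeta-\tilde z\|^2$, because $\tilde z$ is the projection of $\tilde x$ onto the cube. These three facts give (12).

Consider the first assertion. If $\vartheta<B$, the error is at most $1-f\le3/M=b/20$. If $\vartheta\ge B$, we apply (12) at the reader with $e=0$. By (10), the error is at most $n^2\Gamma\omega^{-1}\sqrt{2n}\,b^2$. This is at most $b/20$, since $b\le\iota^2$, $\Gamma/\omega=1/(4\sqrt\iota)$ and $\sqrt\iota\le\omega$.

For the second assertion, fix $k\ge1$ with $|G_k(z)|\ge\omega$, and let $\varsigma=\operatorname{sign}G_k(z)$. At $s_k$, the action $(0,\dots,0,\pm1)$ whose last entry has the sign of $x_k$ has logit at least $\vartheta(1-\iota/2)>0$. So $a^\star$ has probability at most $\frac12$. Up to an additive constant, the logit of an action $\zeta$ is
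$$-\vartheta\Big[\tfrac12\|\zeta_{<k}-x_{<k}\|^2+\iota x_kh_k(\zeta_{<k})\Big]-\frac{\iota\vartheta}2(\zeta_k-x_k)^2.$$
Conditionally on not playing $a^\star$, the variables $\zeta_{<k}$ and $\zeta_k$ are thus independent, and (12) applies to each.

- If $|x_k|\le1$, then $\mathbb E\|\zeta-z_{\le k}\|^2\le4n\sigma^2+2\iota\le4\iota$. Hence $|\mathbb EG_k(\zeta)-G_k(z)|\le2\Gamma\sqrt\iota=\omega/2$.
- If $|x_k|>1$, then $\varsigma=z_k\in\{-1,1\}$. Hence $\varsigma\,\mathbb EG_k(\zeta)\ge1-\sqrt{2n}\,\sigma-\frac12$.

In both cases $\varsigma\,\mathbb EG_k(\zeta)\ge\omega/2$, so $\varsigma\,\psi_k(s_k,\pi_\theta)\ge\iota\omega/4=4\beta$. Coordinate $k$ of the features vanishes at $s_j$ for $j<k$, and it is bounded by one in absolute value for $j>k$. Therefore
$$\varsigma\,m_k(\theta)\ge4c\beta^{k+1}-\sum_{j>k}c\beta^j\ge2c\beta^{k+1}\ge2cb.$$
This holds for every $k$ with $U_k(z)\ne0$, and for such $k$ the sign of $U_k(z)$ is $-\varsigma$. Since $\|U(z)\|_1=1$, the assertion follows. ∎

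*Proof of Theorem 4.6.* We have $m_0(\theta)\le-f/(2B)+c$ and $|m_k(\theta)|\le c$ for $k\ge1$. If $\vartheta<B$, then $f\ge\frac12$ and
$$\langle m(\theta),\widehat w(\theta)\rangle\le f\Big(c-\frac f{2B}\Big)\le-\frac5{72B}\le-\frac32cb.$$
If $\vartheta\ge B$ and $z$ is not a solution, Lemma 5.6 gives
$$\langle m(\theta),\widehat w(\theta)\rangle\le-2cb+3cf-\frac{f^2}{2B}\le-2cb+\frac92c^2B=-\frac32cb.$$
Replacing $\widehat w(\theta)$ by $w^{\pi_\theta}$ changes the inner product by at most $cb/20$. In both cases, therefore, $V^{\pi_\theta}(\mu)\le-cb$.

Each answer $\widehat w(\theta)$ can be computed from $\theta$ and at most one query to $U$, made at $z$. Lemma 5.5 thus proves the third item with $\varepsilon=cb$.

The visitation distribution of the comparator is the equal mixture of $\mu$ and the terminal state. As $\mu$ gives the terminal state mass at least $1/3$, we have $\nu_\mu\le4$. The critic is exact at $s_0$ and at the terminal state, and its error is at most $b/20$ at $s_1,\dots,s_n$. We may therefore take $\tau=cb/40$, which gives $2\tau/(1-\gamma)=\varepsilon/10$.

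Next, $m$ is the gradient of the smooth nonnegative function $-\sum_k\mu(s_k)\log\pi_\theta(a^\star|s_k)$, so $\inf_\theta\|m(\theta)\|=0$. Since $\|w^{\pi_\theta}\|_1\le1$, we obtain $\sup_\theta V^{\pi_\theta}(\mu)\ge0=V^\star(\mu)$.

It remains to normalize. We have $\|\psi\|\le2n$ and $|r|\le4n$. Replace every reward $r$ by $\frac12+r/(8n)$, take $\phi=(\frac12,\psi/(4n))\in\mathbb R^d$, and replace each answer $w$ by $(2,w/2)$. The policy classes are unchanged, $W=3$ is valid, and both $\varepsilon$ and $\tau$ are divided by $8n$. Since $\log(1/b)=O(n^3)$, we have $\varepsilon\ge2^{-O(n^3)}$.

The action sets have at most $n+3$ different sizes, each at most $2^{O(n^4)}$. At each state, duplicate all actions equally until their number is the product of these sizes. This leaves all values unchanged and gives a common action space with $\log|\mathcal A|=O(n^5)$. ∎

## 6 Conclusion

With $d$ linear features, the number of policy evaluations needed for policy optimization is polynomial in $d$ and polylogarithmic in the horizon and the inverse accuracy. Accuracy of the critic along one comparator is enough, and the faster convergence does not raise the error floor. Under this assumption, such a guarantee is impossible if only log-linear policies are evaluated.

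Two questions remain open. We do not know the optimal powers of $d$ and $\log R$ in Theorem 4.3. We also do not know whether parameter noise is still necessary when the critic is exact at every state.
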